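\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ve}{\varepsilon}
\newcommand{\vt}{\vartheta}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\dd}{\mathrm{d}}

\begin{document}

\title{The price of adaptation in robust nonparametric regression\\
with persistent noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
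\maketitle

\begin{abstract}
Barbu, Beltaief and Pergamenshchikov showed that Pinsker's constant can be
attained adaptively and uniformly over a family of semi-Markov noises with
independent marks. We determine how far the moment bounds behind this result can
be relaxed. The variances of the Fourier coefficients of the noise lie between
two known bounds with limiting ratio $\gamma<1$, a constant $L_1$ controls their
variation, and a constant $L_2$ controls the fluctuations of the squared
coefficients. On a single Sobolev ball the minimax constant is always Pinsker's.
An estimator attaining it on all balls exists if and only if $L_1+L_2=n^{o(1)}$.
If $L_2=n^{o(1)}$ and $L_1=n^{\alpha+o(1)}$ with $\alpha>1/(2k+1)$, then the best
constant for smoothness $k$ and unknown radius is strictly larger than Pinsker's.
We find the exact factor as the value of an extremal problem; for
$\gamma\le 3/(4k+4)$ it is $((1-\gamma)(1+1/k))^{2k/(2k+1)}$. Polynomial growth of
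$L_2$ can cost a power of $n$, and we find the exact order of the loss for
adaptation between two balls. The lower bounds apply to all estimators and already
hold for a Brownian motion plus semi-Markov pulses with dependent marks.
\end{abstract}

\noindent{\sl MSC:} primary 62G08, secondary 62C20, 60K15

\smallskip
\noindent{\sl Keywords}: Robust risk; Lower bound; Price of adaptation; Pinsker
constant; Semi-Markov noise.

\section{Introduction}\label{sec:In}

Suppose that a $1$-periodic signal $S$ is observed during $n$ periods according to
\begin{equation}\label{model}
\dd y_t=S(t)\,\dd t+\dd\xi_t\,,\qquad 0\le t\le n\,,
\end{equation}
and that the distribution $Q$ of the noise $\xi$ is only known to lie in a family
$\cQ_n$. An estimator $\wt S_n$ is any measurable function of the path $y$ with
values in $L^2[0,1]$. Its quadratic and robust risks are
\begin{equation}\label{risk}
\cR_Q(\wt S_n,S)=\E_{Q,S}\|\wt S_n-S\|^2\,,\qquad
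\cR^*_n(\wt S_n,S)=\sup_{Q\in\cQ_n}\cR_Q(\wt S_n,S)\,.
\end{equation}

For white noise, Pinsker \cite{Pi} found the exact asymptotics of the minimax risk
on a Sobolev ball, and Efroimovich and Pinsker \cite{EP} attained it without
knowing the ball. Konev and Pergamenshchikov \cite{KP09,KP12} obtained such
adaptive efficiency for robust risks with semimartingale noises. Barbu, Beltaief
and Pergamenshchikov \cite{BBP} treated the sum of a L\'evy process and of the
semi-Markov process $\sum_{i\le N_t}Y_i$, where $N$ is a renewal process and the
marks $Y_i$ are i.i.d.\ and centered. Later work covers discrete data, small
L\'evy noise and shrinkage improvements \cite{BBP2,BCP,PPP,PPPo}. In all these
papers the final constant is Pinsker's constant for the strongest white noise of
the family, so adaptation is free.

The motivation in \cite{BBP} is noise whose dependence persists over the whole
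observation interval, such as long impulses or interfering signals. With
independent centered marks, however, the noise has uncorrelated increments. It
enters the proof through a covariance bound and through two constants, called here
$L_1$ and $L_2$. The first measures how far the variances of its Fourier
coefficients are from being constant, and the second bounds the fluctuations of
the squares of these coefficients. In \cite{BBP} both are $n^{o(1)}$.

The goal of this paper is to find out how much further one can go. We take for
$\cQ_n$ all noises which satisfy these bounds with given $L_1$ and $L_2$, and whose
variances lie between two known levels with limiting ratio $\gamma<1$. The minimax
constant on a known ball does not depend on $L_1$ and $L_2$, but the adaptive
problem does.
\begin{itemize}
\item Adaptive efficiency on all Sobolev balls is possible if and only if
$L_1+L_2=n^{o(1)}$. Thus no estimator can extend the efficiency theorem of
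\cite{BBP} to faster growing constants.
\item Let $L_2=n^{o(1)}$ and $L_1=n^{\alpha+o(1)}$. For smoothness $k$ and unknown
radius, Pinsker's constant survives if $\alpha<1/(2k+1)$. If $\alpha>1/(2k+1)$, it
is multiplied by a factor $p_k(\gamma)>1$, which we identify. For example,
$p_1(0)=2^{2/3}$. One procedure attains all these constants.
\item If $L_2$ grows polynomially, adaptation can change the rate itself.
\end{itemize}
The least favourable noises can be approximated by semi-Markov ones, in which the
independence of the marks is replaced by the Markov renewal property.

A price for adaptation is classical for pointwise risks (Lepski \cite{Le}, Brown
and Low \cite{BL}), and we use their device of constraining the risk at one
signal. Two-sided bounds on a noise spectrum are familiar in robust Wiener
filtering \cite{KaP}. Lower bounds which move a part of the signal into an unknown
noise distribution appear in \cite{CCNT} for sparse vectors. Our upper bounds use
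the blocks of \cite{EP,CT} and block thresholding \cite{HKP}. The sufficiency of
$L_1+L_2=n^{o(1)}$ is essentially contained in \cite{KP12,BBP}. To our knowledge,
its necessity, the constant $p_k(\gamma)$, the procedure attaining it and the rates
in Theorem~\ref{Th.rate} are new.

Section~\ref{sec:Mc} describes the noise families, Section~\ref{sec:Pro} defines
the procedure and Section~\ref{sec:Mr} states the results. The extremal problem
behind $p_k(\gamma)$ is studied in Section~\ref{sec:Ex}, the semi-Markov examples
in Section~\ref{sec:Sm} and the block estimators in Section~\ref{sec:Bl}.
Section~\ref{sec:Pr} contains the proofs of the main results, and the Appendix
recalls a minimax lemma.

\section{Main conditions}\label{sec:Mc}

Throughout the paper $0<\varsigma_*<\varsigma^*$ are known functions of $n$ such
that
\begin{equation}\label{levels}
\ln\varsigma^*=o(\ln n)\qquad\mbox{and}\qquad
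\gamma_n:=\varsigma_*/\varsigma^*\to\gamma\in[0,1)\,.
\end{equation}
We put $\upsilon_n=n/\varsigma^*$ and $d_k=\upsilon_n^{1/(2k+1)}$. Let $\phi_1=1$,
$\phi_{2l}(t)=\sqrt2\cos 2\pi lt$, $\phi_{2l+1}(t)=\sqrt2\sin2\pi lt$ and
$\theta_j=\int_0^1S\phi_j$. For $1\le j\le n$ we use the normalized statistics
\begin{equation}\label{seq}
X_j=\frac{\sqrt{\upsilon_n}}{n}\int_0^n\phi_j\,\dd y=\vt_j+e_j\,,\qquad
\vt_j=\sqrt{\upsilon_n}\,\theta_j\,,\qquad
e_j=\frac{1}{\sqrt{n\varsigma^*}}\int_0^n\phi_j\,\dd\xi\,,
\end{equation}
where the integrals are defined by parts. We write $v_j=\E_Q\,e_j^2$, and $|x|$ is
the Euclidean norm.

Fix a constant $L_0\ge1$ and sequences $L_1=L_1(n)\in[1,\infty]$ and
$L_2=L_2(n)\in[3,\infty]$. The family $\cQ_n$ consists of all distributions on the
Skorokhod space $\mathcal D[0,n]$ which satisfy the following conditions. A
condition with an infinite constant is void.

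\medskip
$\C_0)$ {\em $\E_Q\,e_j=0$ and $\gamma_n\le v_j\le1$ for $j\le n$, and
$\E_Q(\sum_{j\le n}x_je_j)^2\le L_0|x|^2$ for all $x\in\mathbb R^n$.}

\medskip
$\C_1)$ {\em There is $v_Q\in[\gamma_n,1]$ such that
$\sum_{j\le n}|v_j-v_Q|\le L_1$.}

\medskip
$\C_2)$ {\em $\Var_Q(\sum_{j\le n}x_je_j^2)\le L_2|x|^2$ for all
$x\in\mathbb R^n$.}

\begin{remark}
These are the properties established in Lemma 6.2 and Propositions 7.1 and 7.2 of
\cite{BBP} (we use the numbering of the arXiv version), where $\varsigma^*v_Q$ is
called the variance proxy. By these results and their proofs, the family studied
there is contained in $\cQ_n$ with $L_1=O(1)$ and $L_2=n^{o(1)}$, once
$\varsigma^*$ is multiplied by $1+O(1/n)$. In the case $\gamma=1$, which we
exclude, the semi-Markov part of that family has a negligible share of the
variance.
\end{remark}

We also need two semi-Markov subfamilies. Fix any positive random variable $\tau$
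with $\check\tau=\E\tau<\infty$, for instance one that satisfies the conditions of
\cite{BBP}. Consider Markov renewal processes $(M_i,T_i)_{i\ge0}$, $T_0=0$, with
states in a finite-dimensional space, whose holding times $T_i-T_{i-1}$ are i.i.d.\
copies of $h\tau$ for some $h>0$. Let $N_t=\max\{i:T_i\le t\}$, let $Y_i=f(M_i)$ be
centered marks and let $w$ be an independent standard Brownian motion. Put
\begin{equation}\label{sm}
\xi^{I}_t=\sqrt{\varsigma_*}\,w_t+\sum_{i=1}^{N_t}Y_i\,,\qquad
\xi^{P}_t=\sqrt{\varsigma_*}\,w_t+\int_0^tY_{N_s}\,\dd s\,.
\end{equation}
The first noise consists of instantaneous impulses, as in \cite{BBP}. The second
consists of pulses which last until the next renewal. We denote by $\cQ_n^I$ and
$\cQ_n^P$ the sets of those distributions in $\cQ_n$ which have the first and the
second form, respectively. The scale $h$ and the marks may depend on $n$.

For an integer $k\ge1$ and $r>0$, the Sobolev ball $W^k_r$ consists of the $k$ times
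continuously differentiable periodic functions with $\sum_ja_j\theta_j^2\le r$,
where $a_j=\sum_{i=0}^k(2\pi[j/2])^{2i}\sim(\pi j)^{2k}$. Pinsker's constant is
$$
r^*_k=((2k+1)r)^{1/(2k+1)}\Big(\frac{k}{(k+1)\pi}\Big)^{2k/(2k+1)}.
$$
For all $L_1$ and $L_2$,
\begin{equation}\label{pinsker}
\lim_{n\to\infty}\upsilon_n^{2k/(2k+1)}\inf_{\wt S_n}\sup_{S\in W^k_r}
\cR^*_n(\wt S_n,S)=r^*_k\,.
\end{equation}
Indeed, for the single noise $\sqrt{\varsigma^*}\,w$, which belongs to $\cQ_n$, this
is Pinsker's theorem \cite{Pi}. His estimator multiplies the first $O(d_k)$
statistics $X_j$ by deterministic weights, so under $\C_0)$ its risk is largest for
that noise.

We measure the adaptive performance of a sequence $\wt S=(\wt S_n)$ by
\begin{equation}\label{index}
\cE_k(\wt S)=\sup_{r>0}\ \limsup_{n\to\infty}\
\frac{\upsilon_n^{2k/(2k+1)}}{r_k^*}\sup_{S\in W^k_r}\cR^*_n(\wt S_n,S)\,.
\end{equation}
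We call $\wt S$ {\em adaptively efficient} if $\cE_k(\wt S)=1$ for all $k\ge1$. This
is the property obtained in Theorem~4.7 of \cite{BBP}.

\section{Estimation procedure}\label{sec:Pro}

We begin with the constant. Let $\omega$ be a positive random variable with finitely
many values; it plays the role of an uncertain bandwidth. For $u>0$ put
\begin{equation}\label{H}
H_\omega(u)=\min\Big\{\lambda^2+(1-\gamma)\,\E\big(1-2\lambda-(u/\omega)^{2k}\big)_+
\ :\ 0\le\lambda\le1,\ (1-\lambda)^2\le\E(u/\omega)^{2k}\Big\}.
\end{equation}
Taking the supremum over all such $\omega$, we define
\begin{equation}\label{J}
J_k(\gamma)=\sup_\omega\frac{1}{\E\omega}\int_0^\infty H_\omega(u)\,\dd u\,,\qquad
p_k(\gamma)=\Big(\frac{J_k(\gamma)}{J^*_k}\Big)^{2k/(2k+1)},
\end{equation}
where $J_k^*=\int_0^1(1-u^k)^2\dd u=2k^2/((k+1)(2k+1))$. Differentiation shows that
for $J>0$
\begin{equation}\label{legendre}
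\min_{x>0}\Big\{\frac{r}{(\pi x)^{2k}}+Jx\Big\}
=\Big(\frac{J}{J_k^*}\Big)^{2k/(2k+1)}r_k^*\,.
\end{equation}

To define the procedure, assume that $\upsilon_n>1$ and that
\begin{equation}\label{alpha}
\ln L_1/\ln n\to\alpha\in[0,\infty]\,.
\end{equation}
Let $k_1$ be the least $k\ge1$ with $\alpha\ge1/(2k+1)$. If $\alpha=0$, put
$k_1=\infty$ and $d_\infty=1$. Let $\ve=1/(20+\ln n)$, $m_0=0$ and
$m_{l+1}=m_l+1+[\ve m_l]$. The blocks are the sets of integers $(m_{l-1},m_l]$ with
$m_l\le\sqrt n$. There are $O(\ln^2n)$ of them, and for large $n$ they cover
$[1,\sqrt n/2]$. If a block $B$ has size $n_B$ and last index $m_B$, then
\begin{equation}\label{blocks}
n_B\le m_B\le 2n_B/\ve\qquad\mbox{and}\qquad m_B\le(1+\ve)j\quad\mbox{for } j\in B\,.
\end{equation}
Write $X_B=(X_j)_{j\in B}$ and $t_B=|X_B|^2/n_B$. Our estimator is
\begin{equation}\label{est}
\wh S_*=\upsilon_n^{-1/2}\sum_B\lambda_B\sum_{j\in B}X_j\phi_j\,,
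\end{equation}
with weights chosen as follows.

A block is {\em long} if $n_B\ge\max(L_1,d_{k_1})/\ve$, and {\em short} otherwise.
On a long block the mean noise variance is close to $v_Q$, which can be estimated
from high frequencies as in \cite{KP12,BBP}. Let $\wh v$ be the minimum of $1$ and
the average of $X_j^2$ over $n/2<j\le n$. For long blocks we set
\begin{equation}\label{long}
\sigma_B=(t_B-\wh v-4\ve)_+\,,\qquad \lambda_B=\sigma_B/(1+\sigma_B)\,.
\end{equation}

For a short block we put $\lambda_B=1$ if $m_B\le1/\ve$ or $k_1=\infty$. Every other
short block is assigned to a group $\cG_\beta$. Here $\beta$ is the largest integer
$\beta\ge k_1$ with $m_B\le d_\beta/\ve$, and $\beta=k_1$ if there is no such
integer. Put $\sigma_B=(t_B-1-2\ve)_+$ and
\begin{equation}\label{F}
F(\lambda,\sigma,x)=(1+4\ve)\lambda^2+\sigma\big((1-\lambda)^2-x\big)
+(1-\gamma_n+4\ve)(1-2\lambda-x)_+\,.
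\end{equation}
The weights of one group are chosen jointly: $(\lambda_B)_{B\in\cG_\beta}$ minimizes
over $[0,1]^{\cG_\beta}$ the cost function
\begin{equation}\label{cost}
\sup_{\omega>0}\Big\{\sum_{B\in\cG_\beta}n_B\,
F\big(\lambda_B,\sigma_B,(m_B/\omega)^{2\beta}\big)-J_{\beta,n}\,\omega\Big\},
\qquad J_{\beta,n}=(1+4\ve)J_\beta(\gamma_n)+4\ve\,.
\end{equation}
This function is continuous and strongly convex in the weights, so the minimizer is
unique and measurable.

\begin{remark}
The procedure uses the parameters $\varsigma_*$, $\varsigma^*$, $L_1$ and $\alpha$ of
the family. It does not use $k$, $r$ or $Q$. On a short block, $\sigma_B$ is
essentially the smallest signal energy compatible with the data. The last term of
\eqref{F} accounts for an additional energy, of size up to $1-\gamma_n$, which may
be either signal or noise.
\end{remark}

\section{Main results}\label{sec:Mr}

Condition \eqref{levels} is assumed in all statements. We first describe the
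constant.

\begin{proposition}\label{Pr.const}
For every $k\ge1$ the function $p_k$ is continuous and nonincreasing, and
$p_k(\gamma)>1$ for all $0\le\gamma<1$. Moreover,
\begin{equation}\label{explicit}
p_k(\gamma)\ge\big((1-\gamma)(1+1/k)\big)^{2k/(2k+1)},
\quad\mbox{with equality if }\ \gamma\le\frac{3}{4(k+1)}\,.
\end{equation}
\end{proposition}

The next theorem is the main lower bound. The estimators in it may depend on $k$
and on the family $\cQ_n$.

\begin{theorem}\label{Th.low}
Let $k\ge1$ and let $\wt S$ be any sequence of estimators.

{\rm(i)} If $\limsup_nL_1/d_k=\infty$, then $\cE_k(\wt S)\ge p_k(\gamma)$.

{\rm(ii)} If $L_1/d_k\to\infty$ and
$\cR_n^*(\wt S_n,0)=o(\upsilon_n^{-2k/(2k+1)})$, then for every $r>0$
$$
\liminf_{n\to\infty}\upsilon_n^{2k/(2k+1)}\sup_{S\in W_r^k}\cR_n^*(\wt S_n,S)
\ge\big((1-\gamma)(1+1/k)\big)^{2k/(2k+1)}\,r_k^*\,.
$$
\end{theorem}

\begin{theorem}\label{Th.up}
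Assume \eqref{alpha} and $L_2=n^{o(1)}$. Then the procedure \eqref{est} satisfies,
for all $k\ge1$,
$$
\cE_k(\wh S_*)=1\ \mbox{ if }\ \alpha<\frac1{2k+1}\,,\qquad
\cE_k(\wh S_*)\le p_k(\gamma)\ \mbox{ if }\ \alpha\ge\frac1{2k+1}\,.
$$
\end{theorem}

These two theorems give the exact price of adaptation.

\begin{corollary}\label{Co.price}
Assume \eqref{alpha} and $L_2=n^{o(1)}$. For every $k$ with $\alpha>1/(2k+1)$,
$$
\inf_{\wt S}\cE_k(\wt S)=\cE_k(\wh S_*)=p_k(\gamma)>1\,.
$$
\end{corollary}

\begin{remark}
The hypothesis at $S=0$ in Theorem~\ref{Th.low}(ii) holds for any estimator which
has the optimal rate on one smoother ball. Hence, in the setting of
Corollary~\ref{Co.price} with $\gamma\le3/(4k+4)$, such an estimator pays the full
price at every radius. For $\gamma=0$ the adaptive constant is
$((2k+1)r)^{1/(2k+1)}\pi^{-2k/(2k+1)}$. It exceeds Pinsker's by about $59\%$ for
$k=1$ and $38\%$ for $k=2$. We do not have a closed form for $p_k(\gamma)$ when
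$\gamma>3/(4k+4)$, and we do not determine the price in general on the boundary
$\alpha=1/(2k+1)$.
\end{remark}

Now we let $L_2$ grow. For integers $1\le k<k'$ put
\begin{equation}\label{psi}
\psi_n=\min\Big\{\upsilon_n^{-2k/(2k'+1)},\
\Big(\frac{1+L_2/d_{k'}}{\upsilon_n}\Big)^{2k/(2k+1)}\Big\}.
\end{equation}

\begin{theorem}\label{Th.rate}
Let $1\le k<k'$ and $r,r'>0$, and let $L_1$ and $L_2$ be arbitrary.

{\rm(i)} If $\cR_n^*(\wt S_n,0)=O(\upsilon_n^{-2k'/(2k'+1)})$, then
$\liminf_n\psi_n^{-1}\sup_{S\in W_r^k}\cR_n^*(\wt S_n,S)>0$.

{\rm(ii)} There are estimators, depending on $k$, $k'$, $\varsigma^*$ and $L_2$,
whose maximal robust risk is $O(\upsilon_n^{-2k'/(2k'+1)})$ on $W^{k'}_{r'}$ and
$O(\psi_n)$ on $W_r^k$.
\end{theorem}

So the two optimal rates are compatible if and only if $L_2=O(d_{k'})$. When the
first term in \eqref{psi} is the smaller one, adaptation gains nothing in rate over
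the projection estimator tuned to the smoother ball.

\begin{corollary}\label{Co.iff}
An adaptively efficient sequence of estimators for the family $\cQ_n$ exists if and
only if $L_1+L_2=n^{o(1)}$.
\end{corollary}

In particular, beyond this range no estimator satisfies a robust oracle inequality
of the type of Theorem 4.4 in \cite{BBP}, with leading constant tending to $1$ and
remainder $n^{-1+o(1)}$, since such an inequality implies adaptive efficiency.
Semi-Markov noises are enough to produce the obstruction.

\begin{theorem}\label{Th.sm}
Theorem~\ref{Th.low}, Theorem~\ref{Th.rate}(i) and the necessity part of
Corollary~\ref{Co.iff} remain true if $\cQ_n$ is replaced in \eqref{risk} by
$\cQ_n^P$. For estimators which are functions of $X_1,\dots,X_n$, they also remain
true with $\cQ_n^I$.
\end{theorem}

The procedure of \cite{BBP} with the trigonometric basis is a function of
$X_1,\dots,X_n$. Some restriction is necessary for $\cQ_n^I$, because instantaneous
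impulses can be read off a continuous record and subtracted.

Finally, the price in Corollary~\ref{Co.price} is due to the persistence of the
dependence. For even $n$, write $e_j=e_j'+e_j''$ by splitting the integral in
\eqref{seq} at $n/2$.

\begin{proposition}\label{Pr.halves}
Let $n$ be even, $L_2=n^{o(1)}$ and $L_1$ arbitrary. Consider the subfamily of
$\cQ_n$ on which $\E_Q\,e_j'e_j''=0$ for all $j\le n$ and the variables
$e_j'-e_j''$ satisfy $\C_2)$. For this subfamily an adaptively efficient sequence
exists.
\end{proposition}

\section{The extremal problem}\label{sec:Ex}

In this section $\kappa=1-\gamma$. The function $H_\omega$ is nonincreasing, is at
most $1$, and vanishes for $u\ge\max\omega$. Replacing $\gamma$ by $\gamma'$ changes
$H_\omega(u)$ by at most $|\gamma-\gamma'|\,\P(\omega>u)$, and hence changes $J_k$ by
at most $|\gamma-\gamma'|$. The ratio in \eqref{J} does not change when $\omega$ is
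multiplied by a constant.

\begin{proof}[Proof of Proposition~\ref{Pr.const}]
Continuity was just noted, and monotonicity is clear from \eqref{H}. Put
$J^0=\int_0^1(1-u^{2k})\dd u=2k/(2k+1)$, so that $J^0/J_k^*=1+1/k$.

Let $\omega=1$ with probability $\delta$ and $\omega=\delta^2$ otherwise. For
$u\le1$,
$$
H_\omega(u)\ge\min_{\lambda\in\mathbb R}\{\lambda^2+\kappa\delta(1-2\lambda-u^{2k})\}
=\kappa\delta(1-u^{2k})-\kappa^2\delta^2 .
$$
Since $\E\omega\le\delta+\delta^2$, letting $\delta\to0$ gives
$J_k(\gamma)\ge\kappa J^0$. This is the inequality in \eqref{explicit}.

For the converse, normalize an arbitrary $\omega$ by $\E\omega^{-2k}=1$. The
constraint in \eqref{H} becomes $z\le\lambda\le1$, where $z=(1-u^k)_+$. As
$(1-u^{2k})_+\le\min(1,2z)$, we have for all $x\ge0$
$$
(1-x)_+-(1-2z-x)_+=\min\{(1-x)_+,2z\}\ge(1-u^{2k})_+\,(1-x)\,.
$$
Take $\lambda=z$ and $x=(u/\omega)^{2k}$, for which $\E x=u^{2k}$. We obtain
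$H_\omega(u)\le z^2+\kappa\E(1-x)_+-\kappa(1-u^{2k})_+^2$, and therefore
$$
\int_0^\infty H_\omega(u)\,\dd u\le\kappa J^0\,\E\omega+J_k^*
-\kappa\,\frac{8k^2}{(2k+1)(4k+1)}\,.
$$
The sum of the last two terms is nonpositive when $\kappa\ge(4k+1)/(4k+4)$. This
proves the equality in \eqref{explicit}.

It remains to show that $J_k(\gamma)>J_k^*$ for every $\kappa>0$. Let
$0<\delta\le1/4$. Let $\omega^{-2k}$ be $1-\delta^2$ with probability $\delta$ and
$1+\delta^3/(1-\delta)$ otherwise. Then $\E\omega^{-2k}=1$, and
$\E\omega=1+O(\delta^5)$ by Taylor's formula. We have $H_\omega\ge z^2$ everywhere.
The set of $u$ with $\delta/4\le z\le\delta/2$ has length at least $\delta/(4k)$. On
this set, with $g=2(\lambda-z)\ge0$,
$$
\lambda^2\ge z^2+zg\,,\qquad
1-2\lambda-(1-\delta^2)u^{2k}=\delta^2(1-z)^2-z^2-g\ge\delta^2/2-g\,,
$$
so that
$$
H_\omega(u)\ge z^2+\min_{g\ge0}\{zg+\kappa\delta(\delta^2/2-g)_+\}
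\ge z^2+\kappa\delta^3/8\,.
$$
Thus $\int H_\omega\ge J_k^*+\kappa\delta^4/(32k)$, which exceeds $J_k^*\,\E\omega$
for small $\delta$.
\end{proof}

This proof also gives $J_\beta(\gamma_n)\le J_\beta(0)<1$, so $J_{\beta,n}\le2$. The
next lemma provides the least favourable signal variances.

\begin{lemma}\label{Le.saddle}
Let $\omega$ take the values $\omega_i\le M$ with probabilities $q_i$. Let $u>0$ and
$x_i=(u/\omega_i)^{2k}$. There exist $\sigma\in[0,(M/u)^k]$ and $b_i\in[0,1]$ such
that $s_i=\sigma+\kappa b_i$ and $\bar s=\sum_iq_is_i$ satisfy
\begin{equation}\label{saddle}
\bar s-\frac{\bar s^2}{1+\sigma}=H_\omega(u)+\sum_iq_ix_is_i\,.
\end{equation}
\end{lemma}

\begin{proof}
Put $\bar x=\sum q_ix_i$ and $z=(1-\sqrt{\bar x})_+<1$. Let $\lambda$ minimize the
convex function in \eqref{H} on $[z,1]$. This function is strictly increasing on
$[1/2,1]$, so $\lambda<1$. Hence it has a nonnegative subgradient at $\lambda$,
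which can be taken equal to zero if $\lambda>z$. This subgradient is
$2\lambda-2\kappa\bar b$, where $\bar b=\sum q_ib_i$, $b_i\in[0,1]$ and
$b_i(1-2\lambda-x_i)=(1-2\lambda-x_i)_+$.

Put $\sigma=(\lambda-\kappa\bar b)/(1-\lambda)\ge0$. If $\sigma>0$, then
$\lambda=z>0$, so $(1-\lambda)^2=\bar x$ and $\sigma\le\bar x^{-1/2}\le(M/u)^k$. In
all cases $\sigma((1-\lambda)^2-\bar x)=0$ and $\bar s=\lambda(1+\sigma)$.
Consequently,
\begin{align*}
\bar s-\frac{\bar s^2}{1+\sigma}-\sum_iq_ix_is_i
&=\lambda^2(1+\sigma)+\sum_iq_is_i(1-2\lambda-x_i)\\
&=\lambda^2+\sigma\big((1-\lambda)^2-\bar x\big)
+\kappa\sum_iq_ib_i(1-2\lambda-x_i)=H_\omega(u)\,.\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{Le.cost}
For any numbers $\sigma_B\ge0$, the minimum of the cost function \eqref{cost} is
nonpositive.
\end{lemma}

\begin{proof}
Let $\omega$ be random with finitely many values, and consider \eqref{H} with
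$\beta$ and $\gamma_n$ in place of $k$ and $\gamma$. Let $\lambda_B$ be the minimizer
for $u=m_B$. By the constraint in \eqref{H}, the middle term of \eqref{F} has
nonpositive mean. Therefore
$$
\E\,F\big(\lambda_B,\sigma_B,(m_B/\omega)^{2\beta}\big)
\le(1+4\ve)H_\omega(m_B)+4\ve\,\P(\omega>m_B)\,.
$$
The right side is nonincreasing in $m_B$, and the intervals $(m_B-n_B,m_B]$ are
disjoint. So the sum over $B$ with the weights $n_B$ is at most
$(1+4\ve)\int H_\omega+4\ve\E\omega\le J_{\beta,n}\E\omega$. Thus every finite convex
combination of the functions under the supremum in \eqref{cost} takes a nonpositive
value, and Lemma~\ref{Le.Fan} applies.
\end{proof}

\section{Semi-Markov noises with dependent marks}\label{sec:Sm}

For a random vector $\zeta\in\mathbb R^n$ independent of $w$, let $Q_\zeta$ be the
distribution of
\begin{equation}\label{interf}
\xi_t=\sqrt{\varsigma_*}\,w_t+\int_0^tZ(s)\,\dd s\,,\qquad
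Z=\upsilon_n^{-1/2}\sum_{j\le n}\zeta_j\phi_j\,.
\end{equation}
This is a white noise plus a periodic interference. Under $Q_\zeta$ we have
$e_j=\sqrt{\gamma_n}\,G_j+\zeta_j$, where the $G_j$ are i.i.d.\ standard Gaussian and
independent of $\zeta$. We call $\zeta$ {\em admissible} if its coordinates are
centered and uncorrelated, $\E\zeta_j^2\le1-\gamma_n$, $\E\zeta_j^4<\infty$, and
$Q_\zeta$ satisfies $\C_1)$ and $\C_2)$ with constants strictly smaller than $L_1$
and $L_2$. In this case $Q_\zeta\in\cQ_n$.

\begin{proposition}\label{Pr.sm}
If $\zeta$ is admissible, then for any estimator and any $S$
$$
\cR_{Q_\zeta}(\wt S_n,S)\le\sup_{Q\in\cQ_n^P}\cR_Q(\wt S_n,S)\,.
$$
The same holds with $\cQ_n^I$ if $\wt S_n$ is a function of $X_1,\dots,X_n$.
\end{proposition}

\begin{proof}
Here $n$ is fixed. Let $\tau_i$ be i.i.d.\ copies of $\tau$, independent of
$(\zeta,w)$. Put $T_i=h(\tau_1+\dots+\tau_i)$ and $M_i=Z(T_i+\cdot)$. The states
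$M_i$ are trigonometric polynomials of degree at most $n$, and
$M_{i+1}=M_i(h\tau_{i+1}+\cdot)$. So $(M_i,T_i)$ is a Markov renewal process. For
$0<c<1$ we take in \eqref{sm} the marks $Y_i=cM_i(0)$ for pulses and
$Y_i=ch\check\tau M_i(0)$ for impulses.

Let $h\to0$. By the strong law of large numbers, almost surely $T_{N_t}\to t$ and
$h\check\tau N_t\to t$ for all $t$. In the case of pulses, dominated convergence
shows that the $L^2[0,n]$-norm of $s\mapsto Z(T_{N_s})-Z(s)$ tends to zero, almost
surely and in the fourth mean. In the case of impulses,
$$
e_j=\sqrt{\gamma_n}\,G_j+c\sum_{l\le n}\Gamma_{jl}\zeta_l\,,\qquad
\Gamma_{jl}=\frac{h\check\tau}{n}\sum_{i=1}^{N_n}\phi_j(T_i)\phi_l(T_i)
\to\delta_{jl}\quad\mbox{a.s.}
$$
The matrix $\Gamma$ is independent of $\zeta$, and
$|\Gamma_{jl}|\le2h\check\tau N_n/n$. All moments of $hN_n$ stay bounded as $h\to0$,
by comparison with the holding times $a\mathbf 1_{\{\tau_i>a\}}$ for a small $a>0$.
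In both cases, therefore, $e\to\sqrt{\gamma_n}\,G+c\zeta$ in the fourth mean.

For $c$ close to $1$, this limit satisfies all the upper bounds in
$\C_0)$--$\C_2)$ with strictly smaller constants. These bounds depend continuously
on finitely many moments of order at most four, so they hold for small $h$. The
relations $\E e_j=0$ and $v_j\ge\gamma_n$ hold for all $h$. Hence there is a sequence
$(c,h)\to(1,0)$ along which our noises belong to $\cQ_n^P$, respectively to
$\cQ_n^I$.

Now condition on $\zeta$ and $(\tau_i)$. For pulses, the law of $y$ differs from its
law under \eqref{interf} by a Cameron--Martin shift whose norm tends to zero. For
impulses, the same is true for the Gaussian law of $(X_j)_{j\le n}$. So the
corresponding unconditional laws converge in total variation. It remains to note
that the expectation of a nonnegative function is lower semicontinuous in total
variation.
\end{proof}

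\section{Properties of the block estimators}\label{sec:Bl}

Let $Q\in\cQ_n$ and $L=L_0+L_2<\infty$. For a block $B$ put
$$
s_B=\frac{|\vt_B|^2}{n_B}\,,\quad \bar e_B=\frac{|e_B|^2}{n_B}\,,\quad
v_B=\E\,\bar e_B\,,\quad c_B=\frac{(\vt_B,e_B)}{n_B}\,,\quad
\ell_B=|\lambda_BX_B-\vt_B|^2 .
$$
We omit the index $B$ when possible. We call $B$ {\em regular} if
$|\bar e-v_B|\le\ve$ and $|c|\le\ve\sqrt s$. By Chebyshev's inequality, $\C_0)$ and
$\C_2)$,
\begin{equation}\label{bad1}
n_B\,\P(B\mbox{ is not regular})\le L/\ve^2 .
\end{equation}
By $\C_2)$ and the Cauchy--Schwarz inequality, for any event $A$,
\begin{equation}\label{bad2}
\E\,n_B(1+\bar e)\mathbf 1_A\le2n_B\P(A)+\sqrt{L\,n_B\P(A)}\,.
\end{equation}
Note that $t=s+2c+\bar e$ and
$\ell/n_B=(1-\lambda)^2s+\lambda^2\bar e-2\lambda(1-\lambda)c$. Thus on a regular
block, for any $\lambda\in[0,1]$,
\begin{equation}\label{good}
|t-s-\bar e|\le\ve(1+s)\,,\qquad
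\ell/n_B\le(1+\ve)(1-\lambda)^2s+\lambda^2(\bar e+\ve)\,.
\end{equation}

\begin{proposition}\label{Pr.short}
There is an absolute constant $C$ such that for every group $\cG_\beta$ and every
$\omega>0$
$$
\frac{1-\ve}{1+\ve}\;\E\sum_{B\in\cG_\beta}\ell_B\le
(1+\ve)\sum_{B\in\cG_\beta}\Big(\frac{m_B}{\omega}\Big)^{2\beta}|\vt_B|^2
+J_{\beta,n}\,\omega+\frac{CL}{\ve^3}\,\#\cG_\beta\,.
$$
\end{proposition}

\begin{proof}
First let $B$ be regular, so that $\gamma_n-\ve\le\bar e\le1+\ve$. Recall that
$\sigma=(t-1-2\ve)_+$. The first inequality in \eqref{good} gives
$$
\sigma\le(1+\ve)s\qquad\mbox{and}\qquad(1-\ve)s+\bar e\le\sigma+1+3\ve\,.
$$
Therefore $b=((1-\ve)s-\sigma)_+$ satisfies
$$
\bar e\le1-b+3\ve\,,\qquad b\le1-\gamma_n+4\ve\,,\qquad
(1-\ve)s\le\sigma+b\le(1+\ve)s\,.
$$
By the second inequality in \eqref{good}, for every $x\ge0$,
\begin{align}
\frac{1-\ve}{1+\ve}\,\frac{\ell}{n_B}
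&\le(1-\lambda)^2(\sigma+b)+\lambda^2(1-b+4\ve)\nonumber\\
&=(1+4\ve)\lambda^2+\sigma\big((1-\lambda)^2-x\big)+b(1-2\lambda-x)+x(\sigma+b)
\nonumber\\
&\le F(\lambda,\sigma,x)+(1+\ve)xs\,.\label{sh1}
\end{align}

Now let $B$ be arbitrary and $0\le x\le1$. Since $\ell=|(1-\lambda)X_B-e_B|^2$, we
have $\ell/n_B\le(1+\ve)((1-\lambda)^2t+\bar e/\ve)$. Also
$$
(1-\lambda)^2t\le(1-\lambda)^2\sigma+2\le F(\lambda,\sigma,x)+x\sigma+2\,,\qquad
\sigma\le t\le(1+\ve)s+(1+1/\ve)\bar e\,.
$$
Hence
\begin{equation}\label{sh2}
\frac{1-\ve}{1+\ve}\,\frac{\ell}{n_B}\le
F(\lambda,\sigma,x)+(1+\ve)xs+\frac3\ve(1+\bar e)\,.
\end{equation}

Let $\wt\omega$ be the maximum of $\omega$ and of the indices $m_B$ of the
nonregular blocks of the group. Take $x=(m_B/\wt\omega)^{2\beta}$, which is at most
$1$ on nonregular blocks. Apply \eqref{sh1} to the regular blocks and \eqref{sh2} to
the others. By Lemma~\ref{Le.cost}, $\sum_Bn_BF\le J_{\beta,n}\wt\omega$; this is
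legitimate for a random $\wt\omega$, because \eqref{cost} is a supremum over all
bandwidths. By \eqref{blocks},
$$
\omega\le\wt\omega\le\omega+\frac2\ve\sum_{B\ \mathrm{not\ regular}}n_B\,.
$$
Taking expectations and using \eqref{bad1}, \eqref{bad2} and $J_{\beta,n}\le2$
completes the proof.
\end{proof}

\begin{proposition}\label{Pr.long}
Let $B$ be any block, and let $\lambda_B$ be given by \eqref{long} with a statistic
$\wh v\in[0,1]$ such that $n_B\P(|\wh v-v_B|>2\ve)\le KL/\ve^2$. Then
$$
\E\,\ell_B\le(1+C\ve)\,n_B\frac{s_B}{1+s_B}+\frac{CL}{\ve^2}\,,
$$
where $C$ depends only on $K$.
\end{proposition}

\begin{proof}
Suppose that $B$ is regular and $|\wh v-v_B|\le2\ve$. By \eqref{good},
$(1-\ve)s-8\ve\le\sigma\le(1+\ve)s$. So $|\sigma-s|\le\min\{s,8\ve(1+s)\}$ and
$1+\sigma\ge(1+s)/2$. Using \eqref{good} again, we get
$$
\frac{\ell}{(1+2\ve)n_B}\le(1-\lambda)^2s+\lambda^2
=\frac{s}{1+s}+\frac{(s-\sigma)^2}{(1+s)(1+\sigma)^2}\le(1+32\ve)\frac{s}{1+s}\,.
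$$
On the complementary event we use $t\le\sigma+2$, which gives
$\ell/n_B\le2(1-\lambda)^2t+2\bar e\le4+2\bar e$, and then \eqref{bad1} and
\eqref{bad2}.
\end{proof}

\section{Proofs}\label{sec:Pr}

Below $\kappa_n=1-\gamma_n$ and $d=d_k$, so that
$\upsilon_n=d^{2k+1}=d\,\upsilon_n^{2k/(2k+1)}$.

\subsection{Proof of Theorem \ref{Th.low}}

(i) We may assume that $\cE_k(\wt S)<\infty$, and we work along a subsequence on
which $L_1/d\to\infty$. Take $J>0$ with $(J/J_k^*)^{2k/(2k+1)}>\cE_k(\wt S)$. It
suffices to show that $J\ge J_k(\gamma)$. By \eqref{legendre}, for all $r,x>0$,
\begin{equation}\label{hyp}
\limsup_n\frac{\upsilon_n}{d}\sup_{S\in W_r^k}\cR_n^*(\wt S_n,S)
\le\frac{r}{(\pi x)^{2k}}+Jx\,.
\end{equation}

Let $\omega$ take the values $\omega_i$ with probabilities $q_i$. Put
$M=\max_i\omega_i$, fix $0<\delta<M$ and let $I=\{j:\delta d<j\le Md\}$. For $j\in I$
apply Lemma~\ref{Le.saddle} with $u=j/d$ and with $\gamma_n$ in place of $\gamma$.
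This gives numbers $\sigma_j$, $b_{ij}$, $s_{ij}=\sigma_j+\kappa_nb_{ij}$ and
$\bar s_j$, which are bounded uniformly in $j$ and $n$. Passing to a further
subsequence, we may assume that
$$
\rho_{i,n}:=\frac1d\sum_{j\in I}(\pi j/d)^{2k}s_{ij}\to\rho_i\quad\mbox{for every }i\,.
$$

Consider the following Bayesian model. The index $i$ is drawn with probability
$q_i$. Given $i$, the signal and the interference in \eqref{interf} have
independent coefficients
$$
\vt_j\sim\mathcal N(0,s_{ij})\,,\qquad
\zeta_j\sim\mathcal N\big(0,\kappa_n(1-b_{ij})\big)\,,\qquad j\in I\,,
$$
and all their other coefficients vanish. For each $i$ and large $n$ the vector
$\zeta$ is admissible: $\C_1)$ holds with $v_Q=\gamma_n$ and the constant $Md<L_1$,
and $\C_2)$ holds with the constant $2$.

The variance of $\vt_j+\zeta_j$ equals $\sigma_j+\kappa_n$ for every $i$. Hence {\em
the whole path $y$ is independent of $i$}. The path is determined by
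$(X_j)_{j\in I}$ and by the part of $w$ orthogonal to $(\phi_j)_{j\in I}$, and the
latter is independent of $(i,\vt,(X_j)_{j\in I})$. Since $X_j$ has variance
$1+\sigma_j$, we get $\E(\vt_j\mid y,i)=s_{ij}X_j/(1+\sigma_j)$, and so
$\E(\vt_j\mid y)=\bar s_jX_j/(1+\sigma_j)$. The Bayes risk for estimating
$(\vt_j)_{j\in I}$ is therefore $\sum_{j\in I}(\bar s_j-\bar s_j^2/(1+\sigma_j))$. By
\eqref{saddle}, the monotonicity of $H_\omega$ and its continuity in $\gamma$, any
estimator $\wt\vt$ satisfies
\begin{equation}\label{bayes}
\liminf_n\frac1d\,\E|\wt\vt-\vt|^2\ge\int_\delta^MH_\omega(u)\,\dd u
+\sum_i\frac{q_i\rho_i}{(\pi\omega_i)^{2k}}\,.
\end{equation}

Given $i$, the sum $\sum_ja_j\theta_j^2$ has mean $\rho_i+o(1)$ and variance
$O(1/d)$. Similarly, $|\vt|^2/d$ has bounded mean and variance $O(1/d)$. So for a
large constant $K$ the event $\{S\in W^k_{\rho_i+\delta},\ |\vt|^2\le Kd\}$ has
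probability tending to $1$. Let $\wt\vt$ be the projection of the vector
$(\sqrt{\upsilon_n}\int_0^1\wt S_n\phi_j)_{j\in I}$ on the ball of radius
$\sqrt{Kd}$. On this event $|\wt\vt-\vt|^2\le\upsilon_n\|\wt S_n-S\|^2$. Its
complement contributes $o(d)$ to the risk, since $\E|\wt\vt-\vt|^4=O(d^2)$. Applying
\eqref{hyp} with $r=\rho_i+\delta$ and $x=\omega_i$, we obtain
$$
\limsup_n\frac1d\,\E|\wt\vt-\vt|^2\le
\sum_iq_i\Big(\frac{\rho_i+\delta}{(\pi\omega_i)^{2k}}+J\omega_i\Big).
$$
Together with \eqref{bayes}, this yields
$\int_\delta^MH_\omega\le J\,\E\omega+\delta\,\E(\pi\omega)^{-2k}$. Letting
$\delta\to0$ and taking the supremum over $\omega$, we get $J\ge J_k(\gamma)$.

\smallskip
(ii) Let $m$ be the largest integer with $\kappa_n\sum_{j\le m}a_j\le r\upsilon_n$.
Then
$$
\frac{\kappa_nm}{d}\to((2k+1)r)^{1/(2k+1)}\Big(\frac{1-\gamma}{\pi}\Big)^{2k/(2k+1)}
=\big((1-\gamma)(1+1/k)\big)^{2k/(2k+1)}r_k^*\,.
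$$
Let $\vt_j=\pm\sqrt{\kappa_n}$ with independent fair signs for $j\le m$, and
$\vt_j=0$ otherwise. The corresponding random signal $S$ lies in $W_r^k$. Observe it
in the noise \eqref{interf} with $\zeta=0$. The path has the same law as for the zero
signal and an interference $\zeta$ distributed as $\vt$. This $\zeta$ is admissible
for large $n$, because $m<L_1$ and $\Var e_j^2\le2\gamma_n^2+4\gamma_n\kappa_n\le2$.
Hence $\E\|\wt S_n\|^2\le\cR_n^*(\wt S_n,0)$, and by the triangle inequality
$$
\Big(\upsilon_n\sup_{S\in W_r^k}\cR_n^*(\wt S_n,S)\Big)^{1/2}\ge
\sqrt{\kappa_nm}-\big(\upsilon_n\cR_n^*(\wt S_n,0)\big)^{1/2}
=\sqrt{\kappa_nm}-o(\sqrt d\,)\,.
$$
The theorem is proved. \qed

\subsection{Proof of Theorem \ref{Th.up} and Proposition \ref{Pr.halves}}

Fix $k$ and $r$. All bounds below are uniform in $S\in W_r^k$ and $Q\in\cQ_n$. We
have $\sum_jj^{2k}\vt_j^2\le Cd^{2k+1}$. More precisely, by \eqref{blocks},
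\begin{equation}\label{sob}
\sum_{B:\,m_B\ge1/\ve}m_B^{2k}\,|\vt_B|^2\le(1+o(1))\,r\pi^{-2k}d^{2k+1}.
\end{equation}
The quantity $\upsilon_n\|\wh S_*-S\|^2$ is the sum of the losses $\ell_B$ and of the
$\vt_j^2$ outside the blocks. The latter add up to at most
$C\upsilon_nn^{-k}\le n^{o(1)}$. The short blocks outside the groups have weight $1$
and contain $n^{o(1)}$ indices, so their risk is at most $n^{o(1)}$. The remainders
in Propositions~\ref{Pr.short} and~\ref{Pr.long} also add up to $n^{o(1)}$. All these
terms are $o(d)$.

\smallskip
{\em Long blocks.} If $B$ is long, then $|v_B-v_Q|\le L_1/n_B\le\ve$ and
$L_1\le\ve\sqrt n$. For large $n$ we have $\sum_{j>n/2}\vt_j^2\le1$. So the average
of $X_j^2$ over $n/2<j\le n$ has variance at most $CL/n$, and its mean is within
$2(L_1+1)/n\le\ve/2$ of $v_Q$. Thus Proposition~\ref{Pr.long} applies.

If $k\ge k_1$, every long block has $m_B\ge d/\ve$. By \eqref{sob}, the risk of the
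long blocks is then at most $C\sum|\vt_B|^2+o(d)=o(d)$.

If $k<k_1$, fix $x>0$. We use $s/(1+s)\le(1-z)^2s+z^2$ with
$z=(1-(m_B/(xd))^k)_+$. By monotonicity, $\sum_Bn_Bz^2\le J_k^*xd$. Hence, by
\eqref{sob}, the risk of the long blocks is at most
\begin{equation}\label{mainlong}
\big(r(\pi x)^{-2k}+J_k^*x+o(1)\big)\,d\,.
\end{equation}

{\em Groups with $\beta>k$.} If $\beta>k_1$, their blocks satisfy
$m_B\le d_{k+1}/\ve$. If $\beta=k_1>k$, then $\alpha<1/(2k+1)$ and
$m_B\le2\max(L_1,d_{k_1})/\ve^2=n^{\alpha+o(1)}$. In both cases $m_B\le dn^{-a}$ for
some $a>0$ and all large $n$. Apply Proposition~\ref{Pr.short} with
$\omega=dn^{-a/(2k+2)}\ge m_B$. We have
$$
\sum_{B\in\cG_\beta}\Big(\frac{m_B}{\omega}\Big)^{2\beta}|\vt_B|^2
\le\frac{d^2n^{-2a}}{\omega^{2k+2}}\sum_{B\in\cG_\beta}m_B^{2k}|\vt_B|^2
\le Cdn^{-a}.
$$
There are $O(\ln^2n)$ nonempty groups, so their total risk is $o(d)$.

\smallskip
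{\em Groups with $\beta<k$.} There are fewer than $k$ of them, and their blocks
satisfy $m_B>d/\ve$. With $\omega=d\ve^{1/(2k)}$ we get
$$
\sum_{B\in\cG_\beta}\Big(\frac{m_B}{\omega}\Big)^{2\beta}|\vt_B|^2
\le\ve^{-1}\ve^{2}\sum_{B\in\cG_\beta}\Big(\frac{m_B}{d}\Big)^{2k}|\vt_B|^2
\le C\ve d\,,
$$
and their total risk is again $o(d)$.

\smallskip
{\em The group $\beta=k$.} It is present only if $k\ge k_1$. We have
$J_{k,n}\to J_k(\gamma)$. Proposition~\ref{Pr.short} with $\omega=xd$ and \eqref{sob}
bound its risk by
\begin{equation}\label{mainshort}
\big(r(\pi x)^{-2k}+J_k(\gamma)x+o(1)\big)\,d\,.
\end{equation}

So $\upsilon_n\cR_n^*(\wh S_*,S)$ is bounded by \eqref{mainlong} if $k<k_1$ and by
\eqref{mainshort} if $k\ge k_1$. We minimize over $x$ using \eqref{legendre}. Since
$\cE_k\ge1$ by \eqref{pinsker}, Theorem~\ref{Th.up} follows.

In the setting of Proposition~\ref{Pr.halves}, the variables $e_j'-e_j''$ are
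observable, because the signal contributes equally to the two halves. Their second
moments are $v_j$. For each block, let $\wh v$ be the minimum of $1$ and the average
of $(e_j'-e_j'')^2$ over that block. By Chebyshev's inequality it satisfies the
assumption of Proposition~\ref{Pr.long}. Use the weights \eqref{long} on all blocks.
The blocks with $m_B<1/\ve$ have risk $o(d)$, and the others satisfy
\eqref{mainlong} for every $k$. The matching lower bound holds because the
subfamily contains the noise $\sqrt{\varsigma^*}\,w$. \qed

\subsection{Proof of Theorem \ref{Th.rate}}

Put $D=d_{k'}$ and $A_*=\min\{\upsilon_nD^{-2k-1},\,1+L_2/D\}$. For large $n$ we have
$A_*\ge1$, and $\upsilon_n\psi_n=d\,A_*^{2k/(2k+1)}$.

\smallskip
(i) Let $\upsilon_n\cR_n^*(\wt S_n,0)\le KD$ with $K>0$. Choose $c_1>0$ such that
$c_1\sum_{j\le m}a_j\le rm^{2k+1}$ for all $m$. For $A>0$ put
$m=[(c_1\upsilon_n/A)^{1/(2k+1)}]$. Let $\vt_j=\pm\sqrt A$ with independent fair signs
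for $j\le m$, and $\vt_j=0$ otherwise. This random signal lies in $W_r^k$. We observe
it in the noise $Q_{\zeta'}$, where $\zeta'\sim\mathcal N(0,\kappa_nI_n)$. The vector
$\zeta'$ is admissible, since it makes the $e_j$ i.i.d.\ standard Gaussian.

For $A=1$ the Bayes risk for $\vt$ is a positive constant times $m$, which is of
order $d$. This proves the claim for those $n$ for which $A_*\le1+1/c$, where
$c\in(0,1)$ is a small constant chosen below. For the other $n$ take
$$
A=c\,\min\{\upsilon_nD^{-2k-1},\,L_2/D\}\ge\max(1,cA_*/2)\,,\qquad
q=\frac{4KD}{Am}\,.
$$
Then $m\ge[(c_1/c)^{1/(2k+1)}D]$. So for small $c$ and large $n$,
\begin{equation}\label{qA}
q\le qA=\frac{4KD}{m}\le\min\Big(\frac1{16},\frac{\kappa_n}{2}\Big),\qquad
qA^2m=4KDA\le\frac{L_2}{12}\,.
\end{equation}

Define $\zeta$ as a mixture. With probability $q$ it is distributed as
$\zeta'+\vt$, with independent summands. Otherwise it has independent centered
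Gaussian coordinates, of variance $\kappa_n-qA/(1-q)\ge0$ for $j\le m$ and $\kappa_n$
for $m<j\le n$. Under $Q_\zeta$ the vector $e$ has identity covariance, so $\C_1)$
holds with the constant $0$. Conditioning on the component of the mixture and using
\eqref{qA}, we get for $|x|=1$
$$
\Var\sum_jx_je_j^2\le2+4qA+\frac{qA^2}{1-q}\Big(\sum_{j\le m}x_j\Big)^2
\le\frac94+2qA^2m<L_2\,.
$$
So $\zeta$ is admissible. For the zero signal, the first component of the mixture
produces the same law of $y$ as our random signal in the noise $Q_{\zeta'}$. Under
that law, therefore, $\upsilon_n\E\|\wt S_n\|^2\le KD/q=Am/4$, while
$\upsilon_n\|S\|^2=Am$. The triangle inequality gives
$$
\upsilon_n\sup_{S\in W_r^k}\cR_n^*(\wt S_n,S)\ge Am/4\ge c_2\,d\,A_*^{2k/(2k+1)}
$$
for some $c_2>0$.

\smallskip
(ii) If $A_*=\upsilon_nD^{-2k-1}$, the projection estimator on the first $[D]$ basis
functions has both properties. Let $A_*=1+L_2/D$. Consider the dyadic blocks
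$B=B_i=(2^{i-1},2^i]$ with $2\le2^i\le n$, and put
$$
A_i=A_*(1+|i-i_*|)^2\,,\qquad\mbox{where }\ 2^{i_*}=(\upsilon_n/A_*)^{1/(2k+1)}.
$$
We keep $X_1$ and all $X_B$ with $2^{i-1}<D$. Any other $X_B$ is kept if
$|X_B|^2>8A_in_B$ and replaced by zero otherwise.

Consider one of these thresholded blocks, and let
$\Omega_i=\{|e_B|^2>2A_in_B\}$. Outside $\Omega_i$, a kept block has loss
$|e_B|^2\le2A_in_B\le|\vt_B|^2$, and a discarded block has loss
$|\vt_B|^2\le18A_in_B$. On $\Omega_i$ the loss is at most $9|e_B|^2$. On this event
$\Delta=|e_B|^2-\E|e_B|^2\ge|e_B|^2/2>A_in_B$, so that
$|e_B|^2\le2\Delta^2/(A_in_B)$. By $\C_2)$, the risk of the block is at most
$$
\min(|\vt_B|^2,\,18A_in_B)+18L_2/A_i\,.
$$
We have $\sum_iL_2/A_i\le CD$. The indices which are always kept, and those beyond
the last block, contribute $O(D)$. On $W^{k'}_{r'}$ the minima add up to at most
$\sum_{j>D}\vt_j^2\le CD$. On $W_r^k$ they add up to at most
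$$
C\sum_i\min(\upsilon_n2^{-2ki},\,A_i2^i)\le CA_*2^{i_*}=C\upsilon_n\psi_n\,.
$$
Since $D\le d\le\upsilon_n\psi_n$, both bounds follow. \qed

\subsection{Proof of Corollary \ref{Co.iff} and Theorem \ref{Th.sm}}

Sufficiency in Corollary~\ref{Co.iff} is Theorem~\ref{Th.up} with $\alpha=0$. For
necessity, let $a>0$. If $L_1\ge n^a$ for infinitely many $n$, take $k$ with
$1/(2k+1)<a$. Then $\cE_k(\wt S)\ge p_k(\gamma)>1$ for every $\wt S$, by
Theorem~\ref{Th.low}(i) and Proposition~\ref{Pr.const}. If $L_2\ge n^a$ for
infinitely many $n$, take $k=1$ and $k'>1$ with $1/(2k'+1)<a$. Along these $n$ we
have $\upsilon_n^{2/3}\psi_n\to\infty$. By Theorem~\ref{Th.rate}(i),
$\cE_{k'}(\wt S)<\infty$ then forces $\cE_1(\wt S)=\infty$.

The proofs of all the lower bounds use the robust risk only through the inequality
$\cR_{Q_\zeta}\le\cR_n^*$ for admissible $\zeta$. Hence Theorem~\ref{Th.sm} follows
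from Proposition~\ref{Pr.sm}. \qed

\appendix
\section{Appendix}

The following is a standard form of the minimax theorem (see \cite{Fan}).

\begin{lemma}\label{Le.Fan}
Let $\mathcal F$ be a family of continuous convex functions on a nonempty compact
convex set $\Lambda\subset\mathbb R^N$. If every finite convex combination of members
of $\mathcal F$ takes a nonpositive value, then all members of $\mathcal F$ are
nonpositive at some common point of $\Lambda$.
\end{lemma}

\begin{proof}
Otherwise, by compactness, there are $f_1,\dots,f_l\in\mathcal F$ and $c>0$ with
$\max_if_i\ge c$ on $\Lambda$. The set of $y\in\mathbb R^l$ such that, for some
$\lambda\in\Lambda$, $y_i\ge f_i(\lambda)$ for all $i$, is convex and disjoint from
$(-\infty,c)^l$. A separating hyperplane gives a probability vector $(q_i)$ with
$\sum_iq_if_i\ge c$ on $\Lambda$, which contradicts the assumption.
\end{proof}

\begin{thebibliography}{99}

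\bibitem{BBP} V. S. Barbu, S. Beltaief and S. Pergamenshchikov. Robust adaptive
efficient estimation for semi-Markov nonparametric regression models.
arXiv:1604.04516.

\bibitem{BBP2} V. S. Barbu, S. Beltaief and S. Pergamenshchikov. Robust adaptive
efficient estimation for a semi-Markov continuous time regression from discrete
data. arXiv:1710.10653.

\bibitem{BCP} S. Beltaief, O. Chernoyarov and S. Pergamenchtchikov. Model selection
for the robust efficient signal processing observed with small L\'evy noise.
arXiv:1611.07378.

\bibitem{BL} L. D. Brown and M. G. Low. A constrained risk inequality with
applications to nonparametric functional estimation. {\em Ann. Statist.} 24 (1996),
2524--2535.

\bibitem{CT} L. Cavalier and A. B. Tsybakov. Penalized blockwise Stein's method,
monotone oracles and sharp adaptive estimation. {\em Math. Methods Statist.} 10
(2001), 247--282.

\bibitem{CCNT} L. Comminges, O. Collier, M. Ndaoud and A. B. Tsybakov. Adaptive
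robust estimation in sparse vector model. {\em Ann. Statist.} 49 (2021), 1347--1377.

\bibitem{EP} S. Yu. Efroimovich and M. S. Pinsker. Learning algorithm for
nonparametric filtering. {\em Autom. Remote Control} 45 (1984), 1434--1440.

\bibitem{Fan} K. Fan. Minimax theorems. {\em Proc. Nat. Acad. Sci. USA} 39 (1953),
42--47.

\bibitem{HKP} P. Hall, G. Kerkyacharian and D. Picard. Block threshold rules for
curve estimation using kernel and wavelet methods. {\em Ann. Statist.} 26 (1998),
922--942.

\bibitem{KaP} S. A. Kassam and H. V. Poor. Robust techniques for signal processing:
a survey. {\em Proc. IEEE} 73 (1985), 433--481.

\bibitem{KP09} V. Konev and S. Pergamenshchikov. Nonparametric estimation in a
semimartingale regression model. Part 2. Robust asymptotic efficiency.
arXiv:0909.3150.

\bibitem{KP12} V. Konev and S. Pergamenshchikov. Efficient robust nonparametric
estimation in a semimartingale regression model. {\em Ann. Inst. H. Poincar\'e
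Probab. Statist.} 48 (2012), 1217--1244.

\bibitem{Le} O. V. Lepski. On a problem of adaptive estimation in Gaussian white
noise. {\em Theory Probab. Appl.} 35 (1990), 454--466.

\bibitem{PPP} E. Pchelintsev, V. Pchelintsev and S. Pergamenshchikov. Improved
robust model selection methods for the L\'evy nonparametric regression in continuous
time. arXiv:1710.03111.

\bibitem{PPPo} E. Pchelintsev, S. Pergamenshchikov and M. Povzun. Improved
estimation via model selection method for semimartingale regressions based on
discrete data. arXiv:1909.07232.

\bibitem{Pi} M. S. Pinsker. Optimal filtration of square-integrable signals in
Gaussian noise. {\em Probl. Inf. Transm.} 16 (1980), 120--133.

\end{thebibliography}

\end{document}
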